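# Order Selection for Hidden Markov Models via Mean-Field Variational Approximation and an Iterated-Logarithm Likelihood Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the evidence lower bound (ELBO) as a criterion for the number of states of a hidden Markov model, where the latent variables are dependent and every over-specified candidate is singular. The obstacle is the maximized log-likelihood ratio, which can diverge and for which the available bounds are of order $\log n$. We prove that it is $O(\log\log n)$ almost surely, for exponential-family or finite-alphabet emissions and with no restriction on the fitted transition matrices. This yields the exact $\log n$ coefficient of the block mean-field ELBO and the strong consistency of ELBO maximization under every symmetric Dirichlet prior. It also yields the strong consistency of BIC and of far lighter penalties. In contrast, when the variational family factorizes over time as well, the selected order tends to infinity unless the observations are independent.

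## 1. Introduction

Variational inference replaces posterior integration by optimization. Its optimal value, the evidence lower bound (ELBO), is an inexpensive substitute for the log-marginal likelihood. Zhang and Yang (2024) justified this substitution for regular models with independent latent variables. There the mean-field (MF) ELBO, the evidence and $-\mathrm{BIC}/2$ differ asymptotically by constants, so the ELBO selects models consistently. They left open both singular models and models with dependent latent variables. The ELBO of singular finite mixtures is now well understood (Watanabe and Watanabe, 2006; Wang and Yang, 2024; arXiv:2612.16309).

Hidden Markov models (HMMs) present both difficulties at once, although variational methods have long been used to choose their order (Beal, 2003; McGrory and Titterington, 2009). Hosino et al. (2005) computed the variational complexity penalty for discrete emissions. To turn such a computation into an expansion of the ELBO along one long trajectory, one must show that
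$$\mathrm{LR}_n(K)=\sup_{\theta\in\Theta_K}\log\frac{p_\theta(X^n)}{p_0(X^n)}$$
is $o(\log n)$. Here $\Theta_K$ indexes all $K$-state models and $p_0$ is the true density.

The size of $\mathrm{LR}_n(K)$ is an old problem in order estimation. Gassiat and Keribin (2000) showed that it can diverge in probability. Universal coding bounds it by a multiple of $\log n$, which leads to penalties heavier than BIC (Finesso, 1990; Gassiat and Boucheron, 2003; Chambaz et al., 2009). Bounds of order $\log\log n$ are known for Markov chains (van Handel, 2011) and for i.i.d. mixtures (Gassiat and van Handel, 2013). Bayesian order estimators have been analyzed under conditions that limit slow mixing (Gassiat and Rousseau, 2014), and BIC has been studied in general state space models (Yonekura et al., 2021; arXiv:2612.43516). To our knowledge, no bound below the order $\log n$ was available over the whole parameter space of an over-specified HMM. The difficulty is that a fitted chain may be nearly reducible or nearly periodic on several time scales, so that its filter has no uniform rate of forgetting.

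The goal of this paper is to remove that obstacle and to determine when the ELBO selects the order correctly. Theorem 1 shows that $\mathrm{LR}_n(K)=O(\log\log n)$ almost surely. Theorem 2 expands the ELBO of the block MF family, which separates the parameter from the hidden path, and strong consistency follows. Theorem 3 shows that factorizing over the individual latent variables, which costs nothing when they are independent, drives the selected order to infinity.

Section 2 describes the model and the criteria, Section 3 states the results, and Section 4 concludes. Examples and proofs are in the Appendices.

**Notation.** We write $x_s^t=(x_s,\dots,x_t)$, $x^t=x_1^t$ and $[K]=\{1,\dots,K\}$. The KL divergence is $D(\cdot\|\cdot)$. For a matrix, $\|A\|$ is the sum of the absolute values of its entries. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. Order Selection via Mean-Field Approximation

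### 2.1 Hidden Markov Models

A parameter $\theta=(Q,\eta_1,\dots,\eta_K)\in\Theta_K$ consists of an arbitrary $K\times K$ stochastic matrix and emission parameters $\eta_i\in\Omega$. The complete likelihood is
$$p_\theta(x^n,s^n)=\frac1K\prod_{t<n}Q_{s_ts_{t+1}}\prod_{t\le n}f_{\eta_{s_t}}(x_t),$$
and $p_\theta(x^n)$ is its sum over $s^n$. Any other initial law increases the likelihood by a factor of at most $K$. If $\Omega$ has dimension $m$, the model has dimension $d_K=K(K-1+m)$.

**Assumption 1 (Emission family).** One of the following holds.

(a) The densities $f_\eta(x)=\exp\{\eta^TT(x)-\psi(\eta)\}$ form a minimal exponential family on a Euclidean sample space, and $\Omega\subset\mathbb R^m$ is a compact convex subset of the interior of its natural parameter space.

(b) The sample space is finite and $\Omega$ is the whole probability simplex.

**Assumption 2 (True process).** The law $P_0$ of the data is that of a stationary HMM with $K_0$ states, emission parameters $\eta^0_a\in\Omega$, and a transition matrix $Q^0$ whose smallest entry $c_0$ is positive.

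Both the stationary law of the hidden state and its one-step predictive law then have entries in $[c_0,1]$. Hence
$$c_0\le \frac{p_0(x_{s+1}^t\mid x^s)}{p_0(x_{s+1}^t)}\le \frac1{c_0}.\tag{1}$$

The results on the ELBO use Assumption 1(a) and two further conditions.

**Assumption 3 (Identifiability).** The $\eta_a^0$ are distinct interior points of $\Omega$, and any finitely many distinct $f_\eta$ are linearly independent.

**Assumption 4 (Prior).** Under the prior $\pi$, the rows of $Q$ and the $\eta_i$ are independent. Each row is Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$. Each $\eta_i$ has a density bounded between two positive constants on $\Omega$. Neither $\alpha$ nor this density depends on $K$.

### 2.2 Two Mean-Field Criteria

For a distribution $q$ on $[K]^n$, put
$$F(q,\theta)=E_q\log\frac{p_\theta(X^n,S^n)}{q(S^n)}=\log p_\theta(X^n)-D\big(q\,\|\,p_\theta(\cdot\mid X^n)\big).\tag{2}$$
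The block MF family consists of all products $q_\theta\otimes q$. Optimizing over $q_\theta$ gives
$$\mathrm{ELBO}(K)=\sup_{q_\theta,\,q}\Big\{\int F(q,\theta)\,q_\theta(d\theta)-D(q_\theta\|\pi)\Big\}=\sup_q\,\log\int e^{F(q,\theta)}\pi(d\theta).\tag{3}$$
This is the objective of the usual coordinate ascent algorithm, which updates $q$ by a forward–backward pass. We write $\mathrm{ELBO}_{\rm full}(K)$ for the same supremum restricted to $q=\prod_tq_t$.

## 3. Theoretical Results

### 3.1 An Iterated-Logarithm Bound for the Likelihood Ratio

The main result says that, up to a constant factor, maximizing over all $K$-state models gains no more than maximizing over a short list chosen before the data are seen.

**Theorem 1.** *Under Assumptions 1 and 2, for every $K$ there is a constant $C$ with the following property. For all large $n$ there is a nonrandom set $\mathcal D_n\subset\Theta_K$ of at most $(\log n)^C$ points such that, with probability at least $1-n^{-2}$,*
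$$\sup_{\theta\in\Theta_K}p_\theta(X^t)\le 8\Big\{p_0(X^t)+\max_{\theta\in\mathcal D_n}p_\theta(X^t)\Big\}\quad\text{for all }t\le n.$$
*Consequently,*
$$\limsup_{n\to\infty}\frac{\mathrm{LR}_n(K)}{\log\log n}\le C+2\quad\text{almost surely.}$$

The order $\log\log n$ cannot be improved, as the classical law of the iterated logarithm shows already for $K=K_0=1$. The supremum includes reducible and periodic chains. Under Assumption 1(b) it also includes vanishing emission probabilities.

**Corollary 1.** *Fix $K_{\max}\ge K_0$, and let $a_n=o(n)$ satisfy $a_n/\log\log n\to\infty$. Under Assumptions 1 and 2, almost surely every maximizer of $\sup_{\Theta_K}\log p_\theta(X^n)-d_Ka_n$ over $K\le K_{\max}$ is eventually at most $K_0$. Under Assumptions 1(a), 2 and 3, it eventually equals $K_0$.*

This covers BIC, for which $a_n=\frac12\log n$, and penalties arbitrarily close to the order of Hannan and Quinn (1979).

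**Remark 1 (Idea of the proof).** We attach $K$ time scales to each $\theta$. The $k$th is the time for which $k$ hidden paths can explain the data without meeting. Between two consecutive scales, the paths separate into $k$ channels. Each channel forgets its past, and a path seldom changes channel. This lets us approximate the log-likelihood by piecewise polynomials whose degree and number of pieces are powers of $\log n$. Counting sign patterns then produces $\mathcal D_n$. The channels are reminiscent of the decomposition–separation theorem for nonhomogeneous chains (Sonin, 2008), which we do not use.

### 3.2 Order Selection Consistency Based on ELBO

For $K\ge K_0$, define
$$\lambda_K=\min\Big\{\frac{d_{K_0}}2+\alpha K_0(K-K_0),\ \frac{d_K}2\Big\}.$$

**Theorem 2.** *Under Assumptions 1(a) and 2–4, the following hold almost surely.*

*(a) If $K\ge K_0$, then for all large $n$,*
$$-C\le \mathrm{ELBO}(K)-\log p_0(X^n)+\lambda_K\log n\le C\log\log n.$$

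*(b) If $K<K_0$, then $\mathrm{ELBO}(K)-\log p_0(X^n)\le\mathrm{LR}_n(K)$ and $\limsup_n n^{-1}\mathrm{LR}_n(K)<0$.*

The form of $\lambda_K$, and the Stirling computation behind it, go back to Hosino et al. (2005) in the discrete case. Theorem 1 shows that the likelihood adds nothing at the order $\log n$.

A further condition, verified in Appendix A for normal location and Poisson emissions, removes the need for a known bound on the order.

**Assumption 5 (Test function).** There is a function $g$ with $\sup_\eta E_\eta|g|^j<\infty$ for all $j$, such that $E_\eta g$ vanishes at each $\eta_a^0$ and $E_\eta g\ge c\min_a|\eta-\eta_a^0|^2$ on $\Omega$.

**Corollary 2.** *Under Assumptions 1(a) and 2–4, for every $\alpha>0$ and $K_{\max}\ge K_0$, the maximizer of $\mathrm{ELBO}(K)$ over $K\le K_{\max}$ almost surely equals $K_0$ for all large $n$. If Assumption 5 also holds, the same is true of the maximizer over $K\le n$.*

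**Remark 2 (Comparison with BIC).** For $K>K_0$, Theorems 1 and 2 give
$$\mathrm{ELBO}(K)+\tfrac12\mathrm{BIC}(K)=(d_K/2-\lambda_K)\log n+O(\log\log n).$$
The two criteria therefore agree at the order $\log n$ exactly when $\alpha\ge (K+K_0+m-1)/(2K_0)$. For small $\alpha$, one superfluous state costs only $\alpha K_0\log n$.

### 3.3 Inconsistency of the Fully Factorized Approximation

**Theorem 3.** *Suppose that Assumptions 1(a) and 2–4 hold and that the rows of $Q^0$ are not all equal. Put $\Delta_n(K)=n^{-1}\{\mathrm{ELBO}_{\rm full}(K)-\log p_0(X^n)\}$.*

*(a) For every $K$, $\limsup_n\Delta_n(K)<0$ almost surely.*

*(b) For every $\delta>0$ there is a $K$ with $\liminf_n\Delta_n(K)\ge-\delta$ almost surely.*

*Hence the maximizer of $\mathrm{ELBO}_{\rm full}(K)$ over $K\le n$ tends to infinity almost surely.*

Factorization over time is known to bias parameter estimates (Wang and Titterington, 2004), and Harvey et al. (2026) study how the variational family distorts ELBO-based selection in other models. In Theorem 3 the direction of the error is always the same. Additional states can store a codebook of hidden paths, which makes the cost of factorization per observation arbitrarily small.

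## 4. Conclusion

We proved that the log-likelihood ratio of an over-specified HMM grows at most like $\log\log n$. This determines the ELBO up to that order, and shows that its consistency depends on keeping the serial dependence of the hidden path in the variational family.

Three questions remain. First, the constant in Theorem 1 is not explicit, so Corollary 1 needs a bound on the order. Second, we assumed that the true transition matrix is positive, and zeros may change $\lambda_K$. Third, our results concern the global optimum (3). An inexact optimization of the wrong models can only help selection, but a guarantee that coordinate ascent finds the optimum in the true model is still needed.

## References

Beal, M. J. (2003) *Variational Algorithms for Approximate Bayesian Inference*. PhD thesis, University College London.

Chambaz, A., Garivier, A. and Gassiat, E. (2009) A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. *J. Statist. Plann. Inference*, **139**, 962–977.

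Finesso, L. (1990) *Consistent Estimation of the Order for Markov and Hidden Markov Chains*. PhD thesis, University of Maryland.

Fulmek, M. and Kleber, M. (2001) Bijective proofs for Schur function identities which imply Dodgson's condensation formula and Plücker relations. *Electron. J. Combin.*, **8**, R16.

Gassiat, E. and Boucheron, S. (2003) Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory*, **49**, 964–980.

Gassiat, E. and Keribin, C. (2000) The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.*, **4**, 25–52.

Gassiat, E. and Rousseau, J. (2014) About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, **20**, 2039–2075.

Gassiat, E. and van Handel, R. (2013) Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, **59**, 1115–1128.

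Hannan, E. J. and Quinn, B. G. (1979) The determination of the order of an autoregression. *J. R. Statist. Soc.* B, **41**, 190–195.

Harvey, E., Pleiss, G. and Hughes, M. C. (2026) Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.

Hosino, T., Watanabe, K. and Watanabe, S. (2005) Stochastic complexity of variational Bayesian hidden Markov models. In *Proc. IJCNN*.

Karlin, S. and McGregor, J. (1959) Coincidence probabilities. *Pacific J. Math.*, **9**, 1141–1164.

McGrory, C. A. and Titterington, D. M. (2009) Variational Bayesian analysis for hidden Markov models. *Aust. N. Z. J. Stat.*, **51**, 227–244.

Pollack, R. and Roy, M.-F. (1993) On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, **316**, 573–577.

Sonin, I. M. (2008) The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, **4**, 1–15.

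van Handel, R. (2011) On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields*, **150**, 709–738.

Wang, B. and Titterington, D. M. (2004) Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Process. Lett.*, **20**, 151–170.

Wang, C. and Yang, Y. (2024) Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Warren, H. E. (1968) Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, **133**, 167–178.

Watanabe, K. and Watanabe, S. (2006) Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.*, **7**, 625–644.

Yakowitz, S. J. and Spragins, J. D. (1968) On the identifiability of finite mixtures. *Ann. Math. Statist.*, **39**, 209–214.

Yonekura, S., Beskos, A. and Singh, S. S. (2021) Asymptotic analysis of model selection criteria for general hidden Markov models. arXiv:1811.11834.

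Zhang, Y. and Yang, Y. (2024) Bayesian model selection via mean-field variational approximation. *J. R. Statist. Soc.* B, **86**. arXiv:2312.10607.

arXiv:2612.16309. Weak limits and phase transitions in variational inference for mixture models.

arXiv:2612.43516. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents.

## Appendix A. Examples

**Normal location and Poisson emissions.** In both families, finitely many distinct densities are linearly independent. Every polynomial in the mean $\mu(\eta)$ has a polynomial unbiased estimator, built from Hermite polynomials or falling factorials. The estimator of $\prod_a|\mu(\eta)-\mu(\eta_a^0)|^2$ satisfies Assumption 5. For instance, with $m=1$, $K_0=2$ and $\alpha=1$, we have $\lambda_2=2$ and $\lambda_3=4$, whereas BIC charges $d_3/2=4.5$.

**Normal emissions with unknown mean and covariance.** Linear independence holds by Yakowitz and Spragins (1968). All three theorems apply on a compact convex set of natural parameters, as do both corollaries with a fixed $K_{\max}$.

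## Appendix B. Proofs of Main Results

Throughout, $n$ is large and $\ell=\lceil\log n\rceil$. A quantity is *polylog* if it is at most $\ell^C$, uniformly over everything on which it depends.

### B.1 Proof of Theorem 1

**Discretization.** Replace each row $(p_j)$ of $Q$ by the probability vector proportional to $\lfloor n^2p_j\rfloor+1$. Under Assumption 1(b), do the same for each emission vector. Under 1(a), move each $\eta_i$ to an $n^{-2}$-net of $\Omega$. This maps $\Theta_K$ into a set $\Theta^n$ of at most $n^C$ points and moves parameters by $o(1)$. If $\max_t|T(x_t)|\le\ell^2$, a condition that is void under 1(b), the image $\theta'$ of $\theta$ satisfies
$$p_\theta(x^t,s^t)\le e\,p_{\theta'}(x^t,s^t)\quad\text{for all }t\le n\text{ and all }s^t.\tag{4}$$

For $\theta\in\Theta^n$, let $u(\theta)$ list the numbers $\log Q_{ij}$, together with $(\eta_i,\psi(\eta_i))$ under 1(a) or all $\log f_{\eta_i}(x)$ under 1(b). Its dimension is fixed. Define
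$$M_t(i,j)=\frac{f_{\eta_i}(x_t)\,Q_{ij}}{p_0(x_t\mid x^{t-1})},\qquad\text{so that}\qquad \frac{p_\theta(x^t)}{p_0(x^t)}=\frac{\|M_1\cdots M_t\|}K .$$
If $p_0(x^n)>0$ and $\max_t|T(x_t)|\le\ell^2$, then $\log M_t(i,j)$ is affine in $u(\theta)$ and is $O(\ell^2)$.

**Paths.** Let $A_1,\dots,A_v$ be nonnegative $K\times K$ matrices with $v\le n$. For an integer interval $I=[s,t]\subset[0,v]$, put $|I|=t-s$ and $A(I)=A_{s+1}\cdots A_t$. A *path* on $I$ is a sequence $(\gamma_s,\dots,\gamma_t)$ in $[K]$, with weight $\prod_bA_b(\gamma_{b-1},\gamma_b)$. Two paths *meet* if they agree at some time. A *$k$-system* is a set of $k$ paths no two of which meet, and its weight is the product of their weights.

Let $Z_k(I)$ be the total weight of the $k$-systems on $I$. Then $Z_0=1$, $Z_{K+1}=0$, $Z_1(I)=\|A(I)\|$ and $Z_k\le Z_1^k$. Also $Z_k$ is submultiplicative over adjacent intervals.

Suppose that $\|A(I)\|\le H$ for all $I$. Then
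$$Z_k(I)\le H^{2k}Z_k(J)\quad\text{for }J\subset I.\tag{5}$$
If moreover $\|A_b'-A_b\|\le\delta\le1/(2nH)$ for all $b$, expanding the product gives
$$\|A'(I)-A(I)\|\le\sum_{j\ge1}(n\delta)^jH^{j+1}\le2n\delta H^2.\tag{6}$$

To *cut* an interval at $h$ steps means to remove $h$ unit steps $[t-1,t]$. This leaves $h+1$ intervals, possibly single points, which we call *pieces*.

**Lemma 1 (Time scales).** *There are nonrandom powers of two $\tau_k(\theta)\in[1,2n]$ and a set $\mathcal T_n$ of sequences with $P_0(\mathcal T_n)\ge1-n^{-2}$ with the following property. Put $H_0=e^{\ell^2}$. On $\mathcal T_n$ we have $p_0(x^n)>0$ and $\max_t|T(x_t)|\le\ell^2$. Moreover, for all $\theta\in\Theta^n$, $k\in[K]$ and $I\subset[0,n]$, the matrices $M_t$ satisfy:*

*(a) $\|M(I)\|\le H_0$;*

*(b) if $|I|\ge\ell^2\tau_k$, then $Z_k(I)\le H_0^{-3K}$;*

*(c) if $|I|\le\tau_k$, then $I$ can be cut at no more than $2\ell^2+1$ steps into pieces with $Z_k\ge c_0^2H_0^{-5K}$.*

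**Piecewise polynomial families.** A *family* assigns to each $n$ an arbitrary collection of real functions on $\Theta^n$.

- A family is *bounded* if its members are polylog in absolute value.
- A family is *tame* if, for every $r$, there is a partition of $\Theta^n$ into polylog many cells such that, on each cell, every member is within $e^{-\ell^r}$ of a polynomial in $u(\theta)$ of polylog degree.
- A nonnegative family is *good* if, for every $r$, each member is within $e^{-\ell^r}$ of $e^g$, where $g$ ranges over a bounded tame family.

The exponents may depend on $r$. Cells are arbitrary subsets, but one partition must serve all members. Both properties may be verified separately, with uniform constants, on each of polylog many cells.

**Lemma 2 (Closure properties).**

*(a) For a bounded tame family and any $a$, there is a partition into polylog many cells on each of which every member oscillates by at most $\ell^{-a}$.*

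*(b) Goodness is preserved by products of polylog many factors and by sums of $\exp(\mathrm{polylog})$ terms. A nonnegative family that lies within $e^{-\ell^r}$ of a good family for every $r$ is good.*

*(c) If a good family is at least $\exp(-\mathrm{polylog})$, its logarithm is bounded and tame. Signed sums of at most $2n$ members of a tame family form a tame family.*

A quantity indexed by intervals is *piecewise large* on $I$ if, for each $\theta$, one can cut $I$ at polylog many steps into pieces on which the quantity is at least $\exp(-\mathrm{polylog})$. The cuts may depend on $\theta$. The next lemma is the core of the proof.

**Lemma 3 (Long products).** *Consider a family of sequences $A_1(\theta),\dots,A_v(\theta)$, $v\le n$, of positive $K\times K$ matrices whose log-entries form a bounded tame family. Let $k\in[K]$ and $\kappa\in(0,1]$, with $\log H$ and $1/\kappa$ polylog. Suppose that:*

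*(i) $\|A(I)\|\le H$ and $Z_{k+1}(I)\le He^{-\kappa|I|}$ for all $\theta$ and $I$;*

*(ii) $Z_k$ is piecewise large on $[0,v]$.*

*Then the entries of $A([0,v])$ form a good family.*

**Induction over the scales.** Partition $\Theta^n$ by the value of $(\tau_1,\dots,\tau_K)$. This gives polylog many cells, and we work on one of them. Put $\tau_{K+1}=1$. We show for $k=K+1,K,\dots,1$ that the entries of $M(I)$, over all $x^n\in\mathcal T_n$ and $|I|\le\tau_k$, form a good family. This holds for $k=K+1$, because the log-entries of $M_t$ are affine and bounded.

Suppose that it holds for $k+1$. By Lemma 2(b), it holds for lengths up to $\tau=\ell^2\tau_{k+1}$. Split an interval of length at most $\tau_k$ into $v$ blocks of length $\tau$ and a shorter remainder. Let $W_b$ be the product over block $b$. For a fixed $r\ge3$, put
$$A_b=W_b+e^{-\ell^r}\mathbf 1\mathbf 1^T.$$
The log-entries of $A_b$ are bounded and tame by Lemma 2(c). By (6), products of the $A_b$ differ from those of the $W_b$ by at most $2nK^2H_0^2e^{-\ell^r}$. In particular, they have norm at most $2H_0$.

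We verify the decay condition in Lemma 3(i), which is trivial for $k=K$. On $w=\ell^3$ consecutive blocks, draw $k+1$ independent $M$-paths with probabilities proportional to their weights. These are independent copies of a nonhomogeneous Markov chain. At the first meeting within a block, two of the paths have i.i.d. continuations. They therefore agree at the end of that block with conditional probability at least $1/K$.

Thus the tuples that meet in every block but are distinct at all block ends have weight at most $(1-1/K)^wH_0^K$. By Lemma 1(b), the tuples with no meeting in some block have weight at most $wK!\,H_0^{2K}H_0^{-3K}$. Passing from $W$ to $A$ increases the weight of any set of tuples by at most $\|A(I)\|^{k+1}-\|W(I)\|^{k+1}$. All three quantities tend to zero. So the sequence $(A_b)$ has $Z_{k+1}\le1/e$ on every interval of length $w$. Submultiplicativity gives (i) with $\kappa=1/w$.

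For (ii), cut at the blocks that contain a step removed in Lemma 1(c). Paths that never meet are distinct at block ends. Hence, on each remaining piece, $Z_k$ for $(A_b)$ is at least $Z_k$ for $(M_t)$. The latter is at least $c_0^2H_0^{-7K}$ by (5).

Lemma 3 now shows that $A([0,v])$ has good entries. Since $r$ is arbitrary, Lemma 2(b) completes the induction.

**Conclusion.** By Lemma 1(b) with $k=1$, we have $\|M(I)\|\le e^{-\ell^r}$ whenever $|I|\ge\ell^{r+5}\tau_1$. Shorter intervals split into polylog many intervals of length at most $\tau_1$. Therefore the entries of $M(I)$, over all $I$ and all $x^n\in\mathcal T_n$, form a good family.

The functions $\log\{1+p_\theta(x^t)/p_0(x^t)\}$, with $x^n\in\mathcal T_n$ and $t\le n$, are thus bounded and tame. Lemma 2(a) gives polylog many cells on which they all oscillate by at most one. This partition depends on the set $\mathcal T_n$, but not on the observed sample. Let $\mathcal D_n$ contain one point of each cell. The first assertion follows from (4), since $e^2<8$.

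Each likelihood ratio is a nonnegative supermartingale starting at one. By Ville's inequality, the probability that some ratio indexed by $\mathcal D_n$ ever exceeds $(\log n)^{C+2}$ is at most $(\log n)^{-2}$. The Borel–Cantelli lemma along $n=2^j$ gives the second assertion. ∎

### B.2 Proof of Theorem 2

Fix a countable algebra that generates the Borel sets of the sample space and contains the sets $\{|T|\le b\}$, $b\in\mathbb N$. A *basic event* specifies, for finitely many consecutive times, that each state lies in a given subset of $[K]$ and each observation lies in a given member of this algebra.

**Lemma 4 (Limit points).** *Almost surely, the following holds. Suppose that, along a subsequence,*
$$F(q_n,\theta_n)\ge\log p_0(X^n)-o(n),\qquad\theta_n\to\theta,\qquad \frac1n\sum_tq_n(S_t=i)\to\mu_i .$$
*Then the $q_n$-expected frequency of every basic event converges to its probability under the HMM $\theta$ with initial law $\mu$. This HMM is stationary, and its observations have law $P_0$.*

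Let $n_{ij}=\sum_{t<n}q(S_t=i,S_{t+1}=j)$ and $n_i=\sum_jn_{ij}$. In Lemma 4, $n_{ij}/n\to\mu_iQ_{ij}$. Equating the two densities of $(X_1,X_2)$ and using linear independence gives
$$\sum_{i:\,\eta_i=\eta_a^0}\ \sum_{j:\,\eta_j=\eta_b^0}\mu_iQ_{ij}=\mu_a^0Q^0_{ab}\ge c_0^2\qquad(a,b\in[K_0]),\tag{7}$$
where $\mu^0$ is the true stationary law. This is impossible if $K<K_0$. Part (b) follows from compactness and (2), by taking $\theta_n$ to be a maximum likelihood estimator and $q_n$ its conditional law of $S^n$.

For part (a), put
$$\varphi(R)=\frac{d_R}2+\alpha R(K-R)=\Big(K\alpha+\frac{m-1}2\Big)R-\Big(\alpha-\frac12\Big)R^2 ,$$
so that $\lambda_K=\min\{\varphi(K_0),\varphi(K)\}$.

**Lower bound.** Let $R\in\{K_0,K\}$. Splitting a true state into identical copies gives a representation $\theta^R\in\Theta_R$ of the truth with positive transitions. Let $q$ be its conditional law of $S^n$, and let $F_R$ denote (2) for the $R$-state model. Then $F_R(q,\theta^R)\ge\log p_0(X^n)-\log R$.

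For $\theta\in\Theta_K$, let $\tilde\theta\in\Theta_R$ be its restriction to the first $R$ states, with the rows renormalized. Consider the event that $\sum_{j>R}Q_{ij}\le1/n$ for all $i\le R$. Under the prior, it is independent of $\tilde\theta$ and has probability at least $cn^{-\alpha R(K-R)}$. On this event, $F(q,\theta)\ge F_R(q,\tilde\theta)-C$.

On the ball of radius $n^{-1/2}$ about $\theta^R$, the prior density of $\tilde\theta$ is bounded below and the Hessian of $F_R(q,\cdot)$ is $O(n)$. The linear term averages to zero over the ball. Jensen's inequality and (3) give
$$\mathrm{ELBO}(K)\ge\log p_0(X^n)-\varphi(R)\log n-C.$$

**Upper bound.** Let $q$ come within one of the supremum in (3), and let $\bar\theta$ maximize $F(q,\cdot)$. The integral in (3) factorizes over the rows of $Q$ and the $\eta_i$. By strong concavity on the convex set $\Omega$, the $i$th emission integral is at most $C(1+n_i)^{-m/2}$ times the maximum of its likelihood factor. For the Dirichlet integrals we use
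$$\log\Gamma(x+a)=x\log x-x+(a-\tfrac12)\log(1+x)+O(1),$$
which holds uniformly in $x\ge0$. We obtain $\mathrm{ELBO}(K)\le F(q,\bar\theta)-\mathrm{Pen}+C$, where
$$\mathrm{Pen}=\Big(K\alpha+\frac{m-1}2\Big)\sum_i\log(1+n_i)-\Big(\alpha-\frac12\Big)\sum_{i,j}\log(1+n_{ij}).$$
By (2) and Theorem 1, eventually $F(q,\bar\theta)\le\log p_0(X^n)+C\log\log n$. It remains to show that $\mathrm{Pen}\ge\lambda_K\log n-C$.

The lower bound gives $F(q,\bar\theta)\ge\log p_0(X^n)-C\log n$, so (7) holds at every limit point. Hence, eventually, at least $K_0$ of the $n_i$ and at least $K_0^2$ of the $n_{ij}$ exceed $cn$. If $\alpha\le1/2$, all terms of Pen are nonnegative, and $\mathrm{Pen}\ge\varphi(K_0)\log n-C$.

If $\alpha>1/2$, put $R(y)=\#\{i:\log(1+n_i)>y\}$. Since $n_{ij}\le\min(n_i,n_j+1)$,
$$\mathrm{Pen}\ge\int_0^{\log n}\varphi(R(y))\,dy-C.$$
Here $\varphi$ is concave and nonnegative on $[0,K]$, and $R(y)\in[K_0,K]$ for $y<\log(cn)$. So the integral is at least $\lambda_K\log n-C$. ∎

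### B.3 Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorem 1, the bound $\mathrm{LR}_n(K_0)\ge-\log K_0$, and the proof of Theorem 2(b), which does not use the prior. The first part of Corollary 2 follows from Theorem 2, because $\lambda_K>\lambda_{K_0}$ for $K>K_0$.

For the second part, let $E_n=\{\sum_tg(X_t)\le n^{2/3}\}$. Given the states and parameters, this sum has independent terms with uniformly bounded moments. It deviates from its mean by more than $n^{2/3}$ with probability $O(n^{-B})$ for every $B$. In particular, $E_n$ holds eventually under $P_0$.

Now draw the parameters and the data from the $K$-state Bayesian model, with marginal density $m_K$. Call a state *far* if its emission parameter is at distance at least $n^{-1/20}$ from every $\eta_a^0$. At least half of the states are far, except with probability $2^K(Cn^{-1/20})^{K/2}$.

In that case, the mass that a row puts on far states stochastically dominates a Beta$(K\alpha/2,K\alpha/2)$ variable. By Chernoff's bound, all these masses exceed $n^{-1/10}$, except with probability $K(4n^{-1/10})^{K\alpha/2}$. The chain then spends at least $n^{9/10}/2$ steps in far states, except with probability $\exp(-cn^{9/10})$. This makes the conditional mean of $\sum_tg(X_t)$ at least $cn^{4/5}$.

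These constants do not depend on $K$. So for each $B$ there is a $K_1$ such that, for large $n$, $\int_{E_n}m_K\le n^{-B}$ for all $K>K_1$. Take $B=\lambda_{K_0}+4$. Markov's inequality and the Borel–Cantelli lemma show that eventually
$$\mathrm{ELBO}(K)\le\log m_K(X^n)\le\log p_0(X^n)-(\lambda_{K_0}+1)\log n\qquad(K_1<K\le n).$$
Theorem 2 handles the remaining orders. ∎

### B.4 Proof of Theorem 3

**Part (a).** If the claim fails, then along a subsequence there are product laws $q_n$ and parameters $\theta_n$ with $F(q_n,\theta_n)\ge\log p_0(X^n)-o(n)$. By (4), we may take $\theta_n\in\Theta^n$. By (2) and Theorem 1,
$$D\big(q_n\,\|\,p_{\theta_n}(\cdot\mid X^n)\big)=o(n).\tag{8}$$
Pass to a limit $(\theta,\mu)$ as in Lemma 4. We claim that if $\mu_i>0$, then all successors of $i$ have the same row of $Q$.

Otherwise there are successors $j,j'$ of $i$ and states $k,k'$ with $Q_{jk}Q_{j'k'}\ne Q_{jk'}Q_{j'k}$. Both $k$ and $k'$ can be reached in two steps from the recurrent state $i$. So there is an $l\ge3$ with $(Q^{l-2})_{ki}>0$ and $(Q^{l-2})_{k'i}>0$. Let $G_t$ be the event that $S_t=S_{t+l}=i$ and $|T(X_s)|\le b$ for $t<s<t+l$. For large $b$, Lemma 4 gives $\sum_tq_n(G_t)\ge cn$.

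On $G_t$, consider the $\theta_n$-law of $(S_{t+1},S_{t+2})$ given $S_t$, $S_{t+l}$ and the data. As a matrix, it is the transition matrix of $\theta_n$ with its rows and columns rescaled. The factors at $j,j',k,k'$ are bounded below, so one $2\times2$ minor is bounded away from zero. By Pinsker's inequality, every product law has divergence at least $c$ from it.

Now condition on the states in one residue class of times modulo $l$. Both measures in (8) then factorize over the gaps. The chain rule, summed over residue classes, bounds the divergence in (8) below by $(c/l)\sum_tq_n(G_t)$. This contradiction proves the claim.

By induction, given $S_1=i$ with $\mu_i>0$, the row used at every later time is nonrandom. The observations are therefore independent under this conditional law, which has a bounded density with respect to $P_0$. Since $P_0$ is mixing, the conditional law of $(X_t,X_{t+1})$ converges setwise to the $P_0$-law of $(X_1,X_2)$. Thus $X_1$ and $X_2$ are independent under $P_0$. Assumption 3 then forces the rows of $Q^0$ to be equal, contrary to the hypothesis.

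**Part (b).** We use Shannon's random covering argument. Put $\iota(x^L,s^L)=\log\{p_0(x^L\mid s^L)/p_0(x^L)\}$. By the ergodic theorem, (1) and Kingman's theorem, $\iota(X^L,S^L)/L$ converges in probability to a finite constant $I_0\ge0$.

Draw $N=\lceil e^{L(I_0+2\delta)}\rceil$ independent codewords $z_j$ from the true law of $S^L$. Given $X^L$, each satisfies $|\iota-LI_0|\le L\delta$ with probability at least
$$e^{-L(I_0+\delta)}\,P_0\big(|\iota(X^L,S^L)-LI_0|\le L\delta\ \big|\ X^L\big).$$
Hence $Y=\max_j\iota(X^L,z_j)-\log N$ is at least $-3L\delta-1$ with probability tending to one. Also $Y\ge-C\sum_{t\le L}(1+|T(X_t)|)$, so the negative part of $Y/L$ is uniformly integrable. We can therefore fix $L$ and a codebook with $EY\ge-4L\delta$ and $\log(1/c_0)\le L\delta$.

Build an HMM with states $(j,s)\in[N]\times[L]$. State $(j,s)$ emits according to the $s$th letter of $z_j$. It moves to $(j,s+1)$ if $s<L$, and to a uniformly chosen $(j',1)$ if $s=L$. Let $q$ be the point mass at the path that uses the best codeword in each block of data. This is a product law. By (1) and the ergodic theorem,
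$$F(q,\theta)\ge\log p_0(X^n)-5\delta n-o(n).$$
Restricting the integral in (3) to a small fixed neighborhood of $\theta$ costs at most $\delta n+o(n)$ more. As $\delta$ is arbitrary, (b) follows. By (a) and (b), every finite set of orders is eventually beaten by some fixed larger order. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

There are at most $n^C$ triples $(\theta,k,I)$. It suffices to bound each failure probability by $Ce^{-c\ell^2}$. The bound on $T$ follows from its exponential moments. Part (a) follows from $E\|M(I)\|\le K$.

Call $[s,t]$, with $s<t$, *dead* if
$$Z_k([s,t])\Big\{\frac{p_0(x_{s+1}^t\mid x^s)}{p_0(x_{s+1}^t)}\Big\}^k<c_0^{k}H_0^{-5K},$$
and call it *weak* if $Z_k([s,t])<c_0^2H_0^{-5K}$. Deadness depends only on $x_{s+1}^t$, in a way that does not depend on $s$. By (1), a dead interval has $Z_k\le H_0^{-5K}$, and an interval that is not dead has $Z_k\ge c_0^{2K}H_0^{-5K}$. Let $\rho(t)$ be the probability that $[0,t]$ contains a dead interval. Let $\tau_k$ be the least power of two $t$ with $\rho(t)>c_0/2$ or $t\ge n$.

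Part (b) is void if $\tau_k\ge n$. Otherwise, by (1), each of $\ell^2$ consecutive intervals of length $\tau_k$ contains a dead interval with conditional probability at least $c_0^2/2$. One dead interval suffices, by (5).

For (c), first cut at a middle step. This leaves two intervals $[a,b]$ of length at most $\tau_k/2$. In each, put $\sigma_0=a$, and let $\sigma_{j+1}$ be the first $t$ for which $[\sigma_j,t]$ is dead. By (1) and the minimality of $\tau_k$, the conditional probability that $\sigma_{j+1}\le b$ is at most $1/2$. So, except with probability $Ce^{-c\ell^2}$, at most $\ell^2/4$ of these times occur. Cut at the steps $[\sigma_j-1,\sigma_j]$. No initial segment of a resulting piece is dead, so every such piece has $Z_k\ge c_0^{2K}H_0^{-5K}$.

This is (c) up to a fixed power of $c_0$. To obtain the stated constants, run the same argument with the deadness threshold multiplied by $c_0^{2-2k}$. An interval that is not dead is then not weak, which gives (c). A dead interval now has $Z_k\le c_0^{-2K}H_0^{-5K}$. With the same probability bound, each half of an interval of length $\ell^2\tau_k$ contains a dead interval. Submultiplicativity then gives $Z_k\le c_0^{-4K}H_0^{-10K}H_0^{3K}\le H_0^{-3K}$, which is (b). ∎

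### C.2 Proof of Lemma 2

We use the following theorem (Warren, 1968; Pollack and Roy, 1993). A collection of $s$ polynomials of degree at most $h$ in $p$ real variables realizes at most $(Csh)^p$ sign vectors in $\{-1,0,1\}^s$.

(a) Start from a cell on which all members are approximated within $e^{-\ell}$. On this cell, the approximating polynomials form a bounded subset of a linear space of polylog dimension $d$. Choose among them a basis $P_1,\dots,P_d$ of their span whose determinant is at least half the supremum in absolute value. By Cramer's rule, each approximating polynomial is a combination of the $P_i$ with coefficients at most 2 in absolute value.

Put $\epsilon=\ell^{-a}/(4d)$. Divide the cell according to the signs of all $P_i-j\epsilon$, where $j$ runs over the polylog many integers needed to cover the ranges. The theorem gives polylog many parts. On each part, every member oscillates by at most $2d\epsilon+2e^{-\ell}\le\ell^{-a}$.

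(b) The statements on products and approximation follow by increasing $r$. For sums, it suffices to show that $\log\sum_ie^{g_i}$ is tame when the $g_i$ are bounded and tame. Use (a) to make all oscillations at most $1/4$, and fix $\theta_0$ in a cell. Then
$$\log\sum_ie^{g_i}=\log\sum_ie^{g_i(\theta_0)}+\log(1+y),\qquad y=\sum_iw_i\big(e^{g_i-g_i(\theta_0)}-1\big),$$
where the $w_i$ are probability weights and $|y|\le1/2$. Truncate the series for the exponential and the logarithm at order $\ell^{r+1}$, and substitute the polynomial approximations of the $g_i$.

(c) If $|G-e^g|\le e^{-\ell^r}$ and $G\ge e^{-\ell^a}$ with $r>a$, then $|\log G-g|\le2e^{\ell^a-\ell^r}$. This gives the first statement. For the second, add the approximating polynomials. ∎

### C.3 Two Auxiliary Lemmas

Let $\mathbf Z_k(I)$ be the matrix, indexed by $k$-subsets of $[K]$, whose $(U,V)$ entry is the weight of the $k$-systems from $U$ to $V$. It is multiplicative over adjacent intervals, and $\|\mathbf Z_k(I)\|=Z_k(I)$.

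Given a $k$-system $\Gamma$ and another path $\gamma$, list their meetings in time order. A *switch* is a meeting with a member of $\Gamma$ different from the member met last.

The following proof uses the path exchange of Karlin and McGregor (1959) and a recoloring argument of the kind in Fulmek and Kleber (2001).

**Lemma 5 (Path exchanges).** *For nonnegative matrices and $|I|\ge1$:*

*(a) every $2\times2$ minor of $\mathbf Z_k(I)$ is at most $2Z_{k+1}(I)Z_{k-1}(I)$ in absolute value;*

*(b) the pairs $(\Gamma,\gamma)$ with at least $h$ switches have total weight at most $2^{-h}\|A(I)\|^{k+1}$.*

*Proof.* (a) Superimpose a red and a blue $k$-system, counting a common edge twice. At a time–state vertex used by both, link the two incoming edges to each other, and likewise the two outgoing edges. At an interior vertex used by only one system, link the incoming edge to the outgoing edge. The edges fall into cycles and chains. Chains end at boundary vertices used by exactly one system. Exchanging the colors on a chain yields another pair of systems, with the same weight and the same chains.

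If no chain joins the two ends of $I$, recolor all chains that end at the final time. This involution keeps the two initial sets and exchanges the two final sets. Such pairs therefore cancel in a minor.

Otherwise, recolor the crossing chain with the smallest initial state. This is an injection into pairs of systems of sizes $(k+1,k-1)$ or $(k-1,k+1)$, which proves (a).

(b) Order $\Gamma$ by initial state and give $\gamma$ the label 0. Mark the meeting that precedes each of the first $h$ switches. For any subset of the marked meetings, exchange the continuations of the two meeting paths, working from the latest to the earliest. This gives $2^h$ ordered $(k+1)$-tuples of the same weight.

We show that the original pair and the subset can be recovered. The meeting vertices are unchanged. A meeting precedes a switch exactly when only one of its two paths takes part in the next meeting. This property is also unchanged, so the marks can be identified. At the earliest mark, an exchange was made exactly when path 0 misses the next meeting. Undo it if so, and continue with the next mark. The map is thus injective, and all tuples together have weight $\|A(I)\|^{k+1}$. ∎

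For a nonzero nonnegative matrix $P$, put $\bar P=P\mathbf 1\mathbf 1^TP/\|P\|$. Then
$$(P-\bar P)_{ij}=\frac1{\|P\|}\sum_{i',j'}(P_{ij}P_{i'j'}-P_{ij'}P_{i'j}).\tag{9}$$

**Lemma 6 (Nearly rank-one products).** *Consider a family of sequences $B_1,\dots,B_v$, $v\le n$, of nonnegative $K\times K$ matrices with good entries. Let $\kappa\in(0,1]$, with $\log H$ and $1/\kappa$ polylog. Suppose that, for all $\theta$ and $I$,*
$$H^{-1}e^{-\kappa|I|}\le\|B(I)\|\le H,$$
*and that all $2\times2$ minors of $B(I)$ are at most $He^{-2\kappa|I|}$ in absolute value. If $\|B(\cdot)\|$ is piecewise large on $[0,v]$, then the entries of all the $B(I)$ form a good family.*

*Proof.* By (5), the hypotheses pass to subintervals, so take $I=[0,v]$. Enlarge $H$ so that the pieces have norm at least $1/H$. Given $r$, choose a polylog $L$ with $2nK^4H^4e^{-\kappa L}\le e^{-\ell^r}H^{-3}$. If $v<L$, use Lemma 2(b). Otherwise split $[0,v]$ into blocks of length in $[L,2L)$, with products $P_1,\dots,P_p$.

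By (9), $\|P_b-\bar P_b\|\le K^4H^2e^{-\kappa L}$. By (6), each $P_i\cdots P_j$ is then within $e^{-\ell^r}H^{-3}$ of
$$\bar P_i\cdots\bar P_j=\Lambda_{ij}\,P_i\mathbf 1\mathbf 1^TP_j,\qquad\log\Lambda_{ij}=\sum_{b=i}^{j-1}\log\|P_bP_{b+1}\|-\sum_{b=i}^j\log\|P_b\|.$$
Every summand is bounded and tame by Lemma 2. Hence $\log\Lambda_{1p}$ is tame.

It is also bounded. Fix $\theta$, and let $i,\dots,j$ be a maximal run of blocks inside one of its pieces. Then $H^{-3}\le\|P_i\cdots P_j\|\le H$. So $\Lambda_{ij}\|P_i\|\|P_j\|$ lies in $[H^{-3}/2,2H]$, and $|\log\Lambda_{ij}|$ is polylog. There are polylog many runs, and they account for all but polylog many summands of $\log\Lambda_{1p}$.

Thus $\Lambda_{1p}P_1\mathbf 1\mathbf 1^TP_p$ has good entries. Since $r$ is arbitrary, so does $B([0,v])$. ∎

### C.4 Proof of Lemma 3

Enlarge $H$ so that $H\ge n$ and the pieces in (ii) have $Z_k\ge1/H$. In this proof, the exponent in $H^C$ depends only on $K$. Put $L=\lceil C_1\kappa^{-1}\log H\rceil$, where $C_1$ is large compared with these exponents, and put $\omega=1/(16KL)\le\kappa/4$.

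By Lemma 2(a), we may work on a cell $\Xi$ on which every log-entry oscillates by at most $\omega$. Let $\nu_{\theta,J}$ be the law on $k$-systems on $J$ that is proportional to $\theta$-weight.

**Step 1: a reference system.** Fix any $\theta_0\in\Xi$ and any of its pieces $I$. Shift time so that $I$ starts at 0, and write $\nu=\nu_{\theta_0,I}$.

Given a system $\Gamma=\{\gamma^1,\dots,\gamma^k\}$ on $I$, a path lies in *channel $a$* if it meets no $\gamma^{a'}$ with $a'\ne a$. Let $B_b^a$ be $A_b$ with the rows and columns occupied by those other paths set to zero. Then $B^a(J)$ collects the weights of the paths on $J$ in channel $a$.

Put $I_j=[jL,(j+1)L]$. Given a second system $\Gamma'$, call $j$ *clean* if the relation "meet in $I_j$" is a perfect matching between $\Gamma$ and $\Gamma'$, and "meet in $I_{j+1}$" is the same matching.

We claim that $\Gamma$ can be chosen so that the following hold, with weights evaluated at $\theta_0$, for all $a$, all $J\subset I$ and all $h\le n$.

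- (G1) $\|B^a(J)\|\ge H^{-C}$.
- (G2) The 2-systems on $J$ in channel $a$ have weight at most $H^Ce^{-\kappa|J|}$.
- (G3) The paths on $J$ with at least $h$ switches have weight at most $H^C2^{-h}$.
- (G4) $\sum_j\nu\{\Gamma':j\text{ is not clean}\}\le C\log H$, the sum being over $j$ with $I_j\cup I_{j+1}\subset I$.

To see this, draw $\Gamma$ from $\nu$. Normalizing $\nu$ costs a factor of at most $H$, and so does summing freely over any path or extension of a path.

For (G1), $B^a$ depends only on the other $k-1$ paths, and $\gamma^a$ lies in channel $a$. Summing first over $\gamma^a$ gives $\nu\{\|B^a(J)\|<\delta\}\le H^C\delta$.

For (G2), a 2-system in channel $a$ forms a $(k+1)$-system on $J$ with the other reference paths. Its expected total weight is thus at most $H^CZ_{k+1}(J)$.

For (G3), Lemma 5(b) bounds the expected weight by $H^C2^{-h}$.

For (G4), draw $\Gamma'$ independently from $\nu$. If $j$ is not clean, one of two things happens.

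- Some path of one system avoids the other system throughout $I_j$ or throughout $I_{j+1}$. This produces a $(k+1)$-system of length $L$, and has probability at most $H^Ce^{-\kappa L}\le1/n$.
- Some path of $\Gamma'$ has a switch in $I_j\cup I_{j+1}$. Each switch accounts for at most three values of $j$. By Lemma 5(b), some path of $\Gamma'$ has at least $h$ switches with probability at most $H^C2^{-h}$.

So the expectation of the sum in (G4) is at most $C\log H$. There are $O(n^3)$ conditions in all and $H\ge n$. Markov's inequality and a union bound prove the claim. Fix such a system $\Gamma=\Gamma(\theta_0,I)$.

**Step 2: the channel products are good on all of $\Xi$.** Let $\theta\in\Xi$. The weight of a path on $J$ changes by a factor of at most $e^{\omega|J|}$ between $\theta_0$ and $\theta$. So (G1) gives
$$H^{-C}e^{-\kappa|J|/4}\le\|B_\theta^a(J)\|\le H.$$
By (G2) and Lemma 5(a) with $k=1$, the $2\times2$ minors of $B_\theta^a(J)$ are at most $H^Ce^{-\kappa|J|/2}$. To apply Lemma 6, it remains to show that $\|B^a(\cdot)\|$ is piecewise large on $I$.

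Let $J$ be the intersection of $I$ with one of the pieces of $\theta$. By (5), at both $\theta$ and $\theta_0$, every subinterval of $J$ has $Z_k\ge H^{-C}$. Call $j$ *interior* if $J_j=[(j-1)L,(j+3)L]$ lies in $J$.

Let $j$ be interior, and let $E$ be an event determined by the restriction of a system to $I_j\cup I_{j+1}$. Its $\theta$-weight on $J$ has the form $y^TP\,\mathbf Z_E\,P'z$. Here $P=\mathbf Z_k(I_{j-1})$ and $P'=\mathbf Z_k(I_{j+2})$, the matrix $\mathbf Z_E$ collects the systems on $I_j\cup I_{j+1}$ that belong to $E$, and $y,z$ account for the rest of $J$.

By Lemma 5(a) and (9), replacing $P,P'$ by $\bar P,\bar P'$ changes this weight by at most $H^Ce^{-\kappa L}$. After the replacement, it equals $\|P\mathbf Z_EP'\|$ times a factor that does not depend on $E$. Dividing by the total weight gives
$$|\nu_{\theta,J}(E)-\nu_{\theta,J_j}(E)|\le H^Ce^{-\kappa L}\le1/n.$$
The same bound compares $\nu$ with $\nu_{\theta_0,J_j}$. Moreover, $\nu_{\theta,J_j}\le e^{8kL\omega}\nu_{\theta_0,J_j}\le2\nu_{\theta_0,J_j}$. Therefore
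$$\nu_{\theta,J}(E)\le2\nu(E)+3/n .$$

By (G4), the expected number of unclean interior indices under $\nu_{\theta,J}$ is at most $C\log H$. By Markov's inequality and the pigeonhole principle, some fixed set of at most $2C\log H$ indices is exactly the set of unclean interior indices with probability at least $\exp(-\mathrm{polylog})$.

On that event, the matching is constant along each maximal run of clean interior indices. So, for each $a$, one path of $\Gamma'$ stays in channel $a$ on the union $J'$ of the corresponding $I_j$. The systems with this property have $\theta$-weight at most $H^C\|B_\theta^a(J')\|$. It follows that $\|B_\theta^a(J')\|\ge\exp(-\mathrm{polylog})$.

As $J$ varies, there are polylog many such runs, and they cover all but polylog many steps of $I$. Hence Lemma 6 applies. All constants are uniform in the choice of $(\theta_0,I)$. So the entries of the channel products, over all $\theta_0\in\Xi$ and all their pieces, form a single good family on $\Xi$.

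**Step 3: expansion in the number of switches.** Give each path on $I$ a label at each time, namely the index of the reference path met last. Use the label 1 before the first meeting. The number of label changes exceeds the number of switches by at most one.

Fix the endpoints, and the times and values of the label changes. The total weight of the corresponding paths is a product. It has one entry of the form $B^a([s,t-1])A_t$ for each change, and a final entry of a channel product.

Given $r$, choose a polylog $h$ with $nH^C2^{-h}\le e^{-\ell^r}$. Let $U_{ij}$ be the weight of the paths from $i$ to $j$ on $I$ with at most $h$ changes. Let $V$ be the total weight of the paths on initial segments of $I$ that end at their $(h+1)$th change. By Step 2 and Lemma 2(b), these functions form good families on $\Xi$, jointly over all $(\theta_0,I)$. We have
$$0\le A(I)_{ij}-U_{ij}\le HV\quad\text{on }\Xi,\qquad V(\theta_0)\le e^{-\ell^r},$$
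where the last inequality follows from (G3).

By Lemma 2, we can refine $\Xi$ so that all the functions $\log(V+e^{-\ell^r})$ oscillate by at most one on each new cell. Only now do we choose $\theta_0$, taking one point from each new cell. For each of its pieces, $V\le2e\cdot e^{-\ell^r}$ throughout that cell.

Finally, $A([0,v])$ is a product of polylog many single matrices $A_b$ and matrices $A(I)$, where $I$ runs over the pieces of this $\theta_0$. Replacing each $A(I)$ by its $U$ gives good entries. The error is at most $H^Ce^{-\ell^r}$, because $U\le A(I)$ entrywise and all partial products have norm at most $H$. Since $r$ is arbitrary, Lemma 2(b) completes the proof. ∎

### C.5 Proof of Lemma 4

Let $g_t$ be the indicator of a basic event of length $l$ placed at time $t$. Put $G_\theta(i)=E_\theta(g_1\mid S_1=i)$ and
$$Y_\theta=\sum_{t\le n-l}\{g_t-G_\theta(S_t)\}.$$
Under $P_\theta$, the terms in each residue class modulo $l$ are bounded martingale differences. The Azuma–Hoeffding and Hölder inequalities give $E_\theta e^{aY_\theta}\le e^{Ca^2n}$.

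Apply Markov's inequality, a union bound over $\Theta^n$ and the Borel–Cantelli lemma. Almost surely, for each basic event and each rational $a$, eventually
$$\log\sum_{s^n}p_\theta(X^n,s^n)e^{aY_\theta}\le\log p_0(X^n)+Ca^2n+\ell^2\quad\text{for all }\theta\in\Theta^n.$$
By Jensen's inequality, the left side is at least $F(q,\theta)+aE_qY_\theta$ for every $q$.

By (4), we may assume that $\theta_n\in\Theta^n$ without changing the hypotheses or the limit. Using both signs of $a$ gives $\limsup_n|E_{q_n}Y_{\theta_n}|/n\le C|a|$ for every nonzero rational $a$. Since $G_\theta$ is continuous in $\theta$, the expected frequency converges to $\sum_i\mu_iG_\theta(i)$.

The events $\{S_{t+1}=j\}$ give $\mu Q=\mu$. The events that involve only observations, together with the ergodic theorem, identify the observation law as $P_0$. ∎
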